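# A Short Proof of the Structure of Optimal Knapsack Policies under Concave Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic and stochastic knapsack problem, objects with random weights and rewards are accepted or rejected on arrival until a deadline. Suppose that the expected rewards are finite and that the conditional distribution function of the weight given the reward is concave. A theorem of Papastavrou, Rajagopalan and Kleywegt then states that the optimal expected reward is concave in capacity and in time, and that the optimal thresholds are monotone in both. In this paper the full theorem is derived from one change of variable, which turns each step of the dynamic program into the maximization of a jointly concave function. The proof uses no densities, no derivatives and no regularity of the thresholds.

**Keywords:** dynamic programming, stochastic knapsack, concavity, quantile function

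## 1 Introduction

The *dynamic and stochastic knapsack problem* is a basic model for allocating a limited resource to requests that must be answered immediately. One expects its solution to have the following properties:

a. Additional capacity has diminishing returns.

b. Additional time has diminishing returns.

c. An acceptable object remains acceptable if there is more capacity or less time.

Papastavrou, Rajagopalan and Kleywegt (1996) showed that each of these can fail. Their main result, Theorem 4 of that paper, is that all of them hold if the conditional distribution of the weight given the reward is concave. The difficult property is the first. The optimality equation takes the larger of the values of accepting and rejecting, and a maximum of concave functions need not be concave. Concavity appears only after averaging over the weight.

Related models have been studied since. Kleywegt and Papastavrou (2001) considered objects of random size arriving in continuous time. Dizdar, Gershkov and Moldovanu (2011) examined the role of concave continuation revenues when weights and values are private information.

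The closest argument known to us concerns the *online selection of a monotone subsequence*. Coffman, Flatto and Weber (1987) observed that this problem has the same optimality equation as the knapsack problem with equal rewards and uniform weights. For that case, Arlotto, Nguyen and Steele (2015, Sections 4 and 5) prove concavity in the state. They differentiate the threshold by the implicit function theorem, show that the value function is continuously differentiable, obtain a recursion for its derivative, and complete an induction with a Lipschitz bound on the threshold. For the general theorem, the preprint of Papastavrou et al. (1996) refers to a technical report (Papastavrou et al. 1995). We have not examined that report or the proofs in the 2001 and 2011 papers, so our direct comparison is with Arlotto et al.

The proof given here treats the general model and needs none of those four steps. Let $Q$ be the quantile function of the weight, extended by zero to negative arguments, and let $U$ be uniform on $(0,1)$. Accepting the lightest fraction $q$ of the objects consumes the capacity

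$$Q(U)\,\mathbf 1\{U\le q\},\qquad\text{which has the same distribution as}\qquad Q(q-U).$$

The first expression jumps as $q$ varies. The second is convex in $q$ when the weight distribution is concave. The one-period objective is therefore jointly concave in the capacity and in $q$, and its maximum over $q$ is concave in the capacity.

Several ingredients are standard. Using the rate of sales as the decision variable is familiar in revenue management (Gallego and van Ryzin 1994). Representing a family of random variables by functions that are convex in the parameter is the idea of *strong stochastic convexity* (Shanthikumar and Yao 1991), and Feng and Shanthikumar (2018) use related transformations in inventory models. For the passage from joint concavity to concave value functions, see Smith and McCardle (2002). What we have not found in earlier work on this problem is the reflection $U\mapsto q-U$, which makes these ideas applicable. No result of the cited papers is assumed below.

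Section 2 describes the model, and Section 3 reduces the theorem to concavity in capacity. The main step is carried out for a fixed reward in Section 4, and the theorem follows by averaging in Section 5. Section 6, which is not needed for the main theorem, applies the same reflection to rewards proportional to weights. Section 7 concludes.

## 2 Model Description

In each of the periods $t=1,\dots,T$, independently, one object arrives with probability $p\in(0,1]$, and otherwise none does. Its weight $W$ and reward $R$ are positive random variables with a fixed joint distribution, and both are observed on arrival. The object must be accepted or rejected at once, and it can be accepted only if it fits in the remaining capacity.

Let $V_t(c)$ be the supremum, over non-anticipating policies, of the expected reward collected in periods $t,\dots,T$ from capacity $c\ge0$, and let $V_{T+1}=0$. This is the quantity written $EV_t^c$ by Papastavrou et al. (1996). It is assumed that

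$$E[R;\,W\le c]<\infty\qquad\text{for all }c,$$

where $E[X;A]$ denotes the integral of $X$ over the event $A$. Since $p\,E[R;W\le c]\le V_t(c)\le T\,E[R;W\le c]$ for $t\le T$, this says only that the values are finite, as they must be for the following definitions to make sense.

For $t\le T$ and $w\ge0$, the **critical reward** is

$$R_t^c(w)=\begin{cases}V_{t+1}(c)-V_{t+1}(c-w), & w\le c,\\ \infty, & w>c,\end{cases}\tag{1}$$

and for $r\ge0$ the **critical weight** is

$$W_t^c(r)=\sup\{w\ge0 : R_t^c(w)\le r\}.\tag{2}$$

## 3 General Results

Each $V_t$ is non-decreasing, because a larger knapsack can copy the decisions made for a smaller one.

The optimality equation follows by the usual backward induction. Future arrivals are independent of the past, so rejecting an object in period $t$ is worth $V_{t+1}(c)$, and accepting an object $(w,r)$ that fits is worth $r+V_{t+1}(c-w)$. It is thus optimal to accept exactly when $r\ge R_t^c(w)$, and the gain due to period $t$ is

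$$G_t(c):=V_t(c)-V_{t+1}(c)=p\,E\big[(R-R_t^c(W))^+\big].\tag{3}$$

The next lemma is routine. Similar deductions appear in Arlotto et al. (2015, Section 2).

**Lemma 1** *If every $V_t$ is concave in $c$, then $R_t^c(w)$ is non-increasing in $c$ and in $t$, $W_t^c(r)$ is non-decreasing in $c$ and in $t$, and $V_t(c)$ is concave and non-increasing in $t$.*

**Proof.** For $c<w$ the critical reward is infinite, and for $c\ge w$ it is the increment of a concave function over $[c-w,c]$. Hence it is non-increasing in $c$.

By (3), $G_t$ is then non-decreasing in $c$. Thus, for $2\le t\le T$ and $w\le c$,

$$R_{t-1}^c(w)-R_t^c(w)=G_t(c)-G_t(c-w)\ge0.$$

For $w>c$ both critical rewards are infinite. So the critical reward is non-increasing in $t$.

Using (3) again gives $0\le G_{t-1}(c)\le G_t(c)$, which says that $V_t(c)$ is non-increasing and concave in $t$. Finally, the set in (2) grows with $c$ and with $t$, and hence so does its supremum. ∎

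## 4 Equal Rewards

In this section a single period is considered, in which every object has the same reward $r$. The distribution function $F$ of the weight is assumed concave on $(0,\infty)$. By right-continuity it is concave on $[0,\infty)$. Define

$$Q(s)=\min\{w\ge0:F(w)\ge s\},\qquad -\infty<s<1.$$

Then $Q$ is non-decreasing, $Q(s)=0$ for $s\le0$, and

$$Q(s)\le w\iff s\le F(w)\qquad(w\ge0,\ s<1).\tag{4}$$

By (4), $Q(U)$ has distribution $F$ when $U$ is uniform on $(0,1)$. Also by (4), the epigraph of $Q$ is the convex set $\{(s,w):s<1,\ w\ge0,\ s\le F(w)\}$. Hence **$Q$ is convex on $(-\infty,1)$.**

**Lemma 2** *Let $F$ be concave on $(0,\infty)$, and let $v:[0,\infty)\to\mathbb R$ be concave and non-decreasing. Then*

$$h(c)=v(c)+E\big[(r+v(c-W)-v(c))^+;\,W\le c\big]$$

*is concave on $[0,\infty)$.*

**Proof.** Writing $W=Q(U)$ and using (4),

$$h(c)=v(c)+\int_0^{F(c)}\big(r+v(c-Q(u))-v(c)\big)^+\,du.$$

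The expression in parentheses is non-increasing in $u$, so the set on which it is positive is an initial interval. Therefore

$$h(c)=\max_{0\le q\le F(c)}\Big\{rq+\int_0^q v(c-Q(u))\,du+(1-q)\,v(c)\Big\}.$$

Replace $u$ by $q-u$ in the integral. Since $Q(q-u)=0$ for $u\ge q$,

$$\int_0^q v(c-Q(u))\,du+(1-q)\,v(c)=\int_0^1 v\big(c-Q(q-u)\big)\,du.\tag{5}$$

Consequently

$$h(c)=\max_{0\le q\le F(c)}\Phi(c,q),\qquad \Phi(c,q)=rq+\int_0^1 v\big(c-Q(q-u)\big)\,du.\tag{6}$$

The set $D=\{(c,q):c\ge0,\ 0\le q\le F(c)\}$ is convex. For each $u\in(0,1)$, the function $c-Q(q-u)$ is concave on $D$, and by (4) its value lies in $[0,c]$. Composition with the concave non-decreasing function $v$ preserves concavity, and so does integration over $u$. Thus $\Phi$ is concave on $D$.

Let $q_0,q_1$ attain the maximum in (6) at $c_0,c_1$, and let $(c,q)=(1-\lambda)(c_0,q_0)+\lambda(c_1,q_1)$ with $0\le\lambda\le1$. Then $(c,q)\in D$, and

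$$h(c)\ge\Phi(c,q)\ge(1-\lambda)h(c_0)+\lambda h(c_1).\qquad∎$$

### 4.1 Uniform Distribution for the Weight

The effect of (5) is easiest to see for weights uniform on $[0,1]$, where $Q(s)=s^+$. If objects of weight at most $q\le\min\{c,1\}$ are accepted, the remaining capacity has unit density on $[c-q,c]$ and an atom of mass $1-q$ at $c$. The reflection represents this distribution by $\min\{c,\ c-q+U\}$, a minimum of two affine functions of $(c,q)$.

## 5 Random Weights and Random Rewards

The general model is now considered under the hypothesis of Papastavrou et al. (1996).

**Consistency Condition:** For every $r$, the conditional distribution function $F_{W|R}(w\,|\,r)$ is concave in $w$ on $(0,\infty)$.

**Theorem 1** (Papastavrou et al. 1996, Theorem 4) *In the model of Section 2, the Consistency Condition implies the following.*

(i) *For each $t$, $V_t(c)$ is concave and non-decreasing in $c$.*

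(ii) *For each $c$, $V_t(c)$ is concave and non-increasing in $t$.*

(iii) *For each $t$ and $r$, $W_t^c(r)$ is non-decreasing in $c$.*

(iv) *For each $c$ and $r$, $W_t^c(r)$ is non-decreasing in $t$.*

(v) *For each $t$ and $w$, $R_t^c(w)$ is non-increasing in $c$.*

(vi) *For each $c$ and $w$, $R_t^c(w)$ is non-increasing in $t$.*

**Proof.** Monotonicity of $V_t$ in $c$ was noted in Section 3, and $V_{T+1}=0$ is concave. Suppose that $V_{t+1}$ is concave. Let $h_r$ be the function of Lemma 2 for the reward $r$, with $v=V_{t+1}$ and $F=F_{W|R}(\cdot\,|\,r)$. Conditioning on $R$ in (3) gives

$$V_t(c)=(1-p)\,V_{t+1}(c)+p\,E[h_R(c)].$$

This is an average of concave functions, so (i) follows by induction. Parts (ii)–(vi) follow from Lemma 1. ∎

The reward distribution may be discrete, continuous or mixed, and the conditional weight densities may be unbounded or discontinuous. Taking $R$ constant gives Theorem 3 of Papastavrou et al. (1996), their result for equal rewards.

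## 6 Weight Proportional to Reward

If $R=kW$ for a constant $k>0$, the reward determines the weight and the Consistency Condition fails. However, identity (5) did not use the concavity of $v$, and it settles this case too.

**Theorem 2** (Papastavrou et al. 1996, Theorem 5) *Suppose that $R=kW$ and that the distribution function $F$ of $W$ is concave on $(0,\infty)$. Then*

(i) *accepting every object that fits is optimal;*

(ii) *for each $c$, $V_t(c)$ is concave and non-increasing in $t$.*

**Proof.** Rescale the rewards so that $k=1$. For a function $g$ of the capacity, let $Kg(c)$ be its expected value after one period that starts from $c$ and in which any object that fits is accepted. By (5) with $q=F(c)$,

$$Kg(c)=(1-p)\,g(c)+p\int_0^1 g\big(c-Q(F(c)-u)\big)\,du.$$

Fix $u\in(0,1)$ and $\delta>0$, and put $w=Q(F(c)-u)\le c$. Concavity of $F$ gives

$$F(w+\delta)\ \ge\ F(w)+F(c+\delta)-F(c)\ \ge\ F(c+\delta)-u,$$

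so $Q(F(c+\delta)-u)\le w+\delta$ by (4). Thus $c-Q(F(c)-u)$ is non-decreasing in $c$, and $K$ maps non-decreasing functions to non-decreasing functions.

Let $L_t(c)=c-V_t(c)$, the expected capacity left unused. The function $L_{T+1}(c)=c$ is non-decreasing. If $L_{t+1}$ is non-decreasing, then $R_t^c(w)\le w$ for $w\le c$, so in period $t$ it is optimal to accept any object that fits. Hence $L_t=KL_{t+1}$, which is again non-decreasing. This proves (i).

Since $G_t=L_{t+1}-L_t$, it follows that $G_t=K^{T-t}G_T$. The function $G_T(c)=p\,E[W;W\le c]$ is non-negative and non-decreasing, and capacity never increases, so $0\le KG_T\le G_T$. Applying $K^{T-t}$ gives $0\le G_{t-1}\le G_t$, which is (ii). ∎

## 7 Concluding Remarks

Representation (6) explains the role of the Consistency Condition. The condition makes each conditional quantile function convex, and after reflection the choice of an acceptance probability becomes a concave maximization problem. The other five assertions of Theorem 1 follow from concavity in capacity through the single equation (3).

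In the proof of Theorem 1, the assumption that all periods are alike was used only to compare $G_{t-1}$ with $G_t$. Parts (i) and (iii)–(vi) therefore remain true if the arrival probability and the joint distribution vary with $t$, provided that the periods are independent and each satisfies the finiteness assumption and the Consistency Condition.
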